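\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\big}{}\let\big\relax
\newcommand{\pL}{\Lambda^{O(1)}}
\newcommand{\iL}{\Lambda^{-O(1)}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{An FPTAS for Minimizing Indefinite Forms of Arbitrary Degree over Integers in Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hildebrand, Weismantel and Zemmer gave a fully polynomial-time approximation scheme (FPTAS) for integer minimization, in fixed dimension, of a quadratic form with at most one negative or at most one positive eigenvalue. We remove the restriction on the degree. There is an FPTAS for every homogeneous polynomial whose Hessian has at most one negative eigenvalue throughout the feasible polytope, and likewise for at most one positive eigenvalue. The running time is polynomial in the degree as well. With one negative eigenvalue, exact minimization is NP-hard already for quartic forms in three variables. If two eigenvalues of each sign are allowed, there is no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
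\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
f_{\min}=\min\{f(x): x\in P\cap\Z^n\},
\end{equation}
where $f\in\Z[x_1,\dots,x_n]$ has degree $d$ and $P=\{x\in\R^n:Ax\le b\}$ is a polytope with integral data. The dimension $n$ is fixed, and all constants may depend on it. The degree is not fixed. The \emph{input size} is $d$ plus the number of bits in $A$, $b$ and the coefficients of $f$. A \emph{form} is a homogeneous polynomial.

Polynomial-time algorithms for Problem~\eqref{eq:problem} are classical when $f$ is linear \cite{Lenstra}, convex \cite{KP} or concave \cite{CHKM}. In the plane they exist for cubics and for forms of any fixed degree \cite{DHWZ}, while general quartics are NP-hard \cite{DHKW06}. De Loera, Hemmecke, K\"oppe and Weismantel \cite{DHKW06,DHKW08} gave an FPTAS for maximizing a nonnegative polynomial of any degree. They also gave a scheme for arbitrary polynomials whose error is measured against the range of $f$; see \cite{Hil26} for a short proof. That guarantee says little about a minimum that is small compared with the range.

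Hildebrand, Weismantel and Zemmer \cite{HWZ} achieved an error relative to $f_{\min}$ itself for quadratic forms with at most one negative or at most one positive eigenvalue. Low degrees have since been settled exactly. Ari and Hildebrand \cite{AH} and Wei (see \cite[Proposition~20]{DP26}) minimize arbitrary quadratics in polynomial time, and Ari and Hildebrand also treat cubics over polytopes (see \cite[Section~1]{ADH}). These results cannot extend to all quartics, where it is NP-hard even to decide whether $f_{\min}=0$.

We show that the eigenvalue conditions of \cite{HWZ} suffice for an FPTAS in every degree. The notion of approximation is theirs.

\begin{definition}
A point $x\in P\cap\Z^n$ is an \emph{$\epsilon$-approximate solution} if $f(x)\le(1+\epsilon)f_{\min}$ when $f_{\min}\ge0$, and $f(x)\le f_{\min}/(1+\epsilon)$ when $f_{\min}<0$. An \emph{FPTAS} finds such a point, or reports infeasibility, in time polynomial in the input size and $1/\epsilon$.
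\end{definition}

The proof in \cite{HWZ} diagonalizes the form and writes it as a product of two explicit functions. One is piecewise convex or concave, and the other is almost constant on the cells of a subdivision. This step is special to quadratics, and we replace it by a study of sublevel sets. The hard case is a positive minimum under the first eigenvalue condition. The danger is that $h=f^{1/d}$ might be small only in an exponentially thin neighborhood of a curved set. We exclude this by comparing two growth rates near a curve on which $h$ is small. The degree allows $h$ to grow at most linearly with the scale, while the eigenvalue condition forces any substantial growth to be quadratic. It follows that a sublevel set is covered by moderate dilates of polynomially many convex subsets of a slightly larger sublevel set. The algorithm uses only the existence of this cover.

\begin{theorem}\label{thm:main}
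Let $n$ be fixed. Problem~\eqref{eq:problem} has an FPTAS for forms $f$ of arbitrary degree in each of the following cases:
\begin{enumerate}[(i)]
\item $\nabla^2f(x)$ has at most one negative eigenvalue for every $x\in P$;
\item $\nabla^2f(x)$ has at most one positive eigenvalue for every $x\in P$.
\end{enumerate}
\end{theorem}

For $d=2$ this is the main theorem of \cite{HWZ}, where unbounded polyhedra are first reduced to polytopes. To our knowledge it is new already for $d=4$ and $n=3$. Proposition~\ref{prop:hard} shows that case (i) cannot be solved exactly, that it needs homogeneity, and that ``one'' cannot be replaced by ``two'' in either case, unless $\mathrm P=\mathrm{NP}$. We do not estimate how the exponent of the running time depends on $n$.

\begin{corollary}\label{cor:difference}
Let $p$ and $q$ be forms of degree $d$. Suppose that, on an open convex set containing $P$, the form $p$ is convex, $q$ is positive and $q^{1/d}$ is concave. For fixed $n$, Problem~\eqref{eq:problem} has an FPTAS for $f=p-q$ and for $f=q-p$.
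\end{corollary}

For instance, $q$ may be a product of positive linear forms, or the determinant on positive definite matrices.

We will use the following known results. The \emph{lattice width} of a bounded convex set $K$ is the infimum of $\sup_K v\cdot x-\inf_K v\cdot x$ over $v\in\Z^n\setminus\{0\}$.

\begin{theorem}[\cite{Renegar}, \cite{Lenstra}]\label{thm:known}\
\begin{enumerate}[(i)]
\item First-order sentences over $\R$ in a fixed number of variables, with rational coefficients, can be decided in time polynomial in their length and in the degrees that occur.
\item There is $\omega=\omega(n)$ such that every bounded convex subset of $\R^n$ without integer points has lattice width less than $\omega$.
\item In fixed dimension, integer linear programs can be solved in polynomial time. In particular, the lattice width of a rational polytope and a direction attaining it can be computed in polynomial time.
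\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Corollary~\ref{cor:difference}]
With $u=q^{1/d}$ we have $\nabla^2q=du^{d-1}\nabla^2u+d(d-1)u^{d-2}\nabla u\nabla u^T$. So $\nabla^2(p-q)$ is positive semidefinite up to a term of rank at most one. Theorem~\ref{thm:main}(i) applies to $p-q$, and Theorem~\ref{thm:main}(ii) applies to $q-p$.
\end{proof}

Section~\ref{sec:cover} develops the covering theorem. Section~\ref{sec:fptas} derives Theorem~\ref{thm:main} from it and proves the hardness statements.

\section{Admissible Polynomials and Their Sublevel Sets}\label{sec:cover}

Nothing in this section is computed, and coefficients are arbitrary real numbers. Let $\Lambda\ge2$ be a parameter, let $0<\epsilon\le1$, and assume $d,1/\epsilon\le\pL$. Put $I=[-1,1]$. For a compact convex set $K$ write
\[
K^{(\lambda)}=K+\lambda(K-K),\qquad K^+=K^{(1)}.
\]
Then $(K^{(\lambda)})^{(\lambda')}=K^{(\lambda+\lambda'+2\lambda\lambda')}$.

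A semialgebraic set in a bounded number of variables is \emph{tame} if it is described by $\pL$ polynomials of degree $\pL$. A map is tame if its graph is. In every statement below, the exponents in the conclusion depend only on $n$ and on the exponents in the hypotheses. In particular, they never depend on the values of real coefficients. In a fixed number of variables, cylindrical decomposition and quantifier elimination have polynomial size \cite[Chapters 5, 11 and 14]{BPR}. This gives the following facts.
\begin{enumerate}[(T1)]
\item A first-order formula of bounded length in tame sets defines a tame set.
\item A tame set has $\pL$ connected components.
\item For a tame family of sets, there is a tame map that selects a point in each nonempty member. If all members are finite, the family is a union of $\pL$ graphs of tame maps.
\item A tame subset of $[-4,4]^k$ of volume $\iL$ contains a ball of radius $\iL$.
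\end{enumerate}
To see (T4), replace the set $X$ by $\{x:x+[0,r]e_j\subseteq X\}$ for $j=1,\dots,k$ in turn. By (T1) and (T2), each step loses volume at most $r\pL$.

\begin{definition}
A real polynomial $g$ of degree at most $d$ is \emph{admissible} on a convex set $U$ if $g\ge0$ on $U$ and the Hessian of $h:=g^{1/d}$ has at most one negative eigenvalue at every point of $U$ where $g>0$.
\end{definition}

Admissibility is preserved by positive scaling and by affine substitutions, including restriction to affine subspaces. The exponent $1/d$ enters through Chebyshev's extremal inequality:
\begin{equation}\label{eq:cheb}
|g|\le t^d\text{ on a segment or ball}\ \Longrightarrow\ |g|\le(2\lambda t)^d\text{ on its concentric dilate by }\lambda\ge1 .
\end{equation}

We first cut tame curves into pieces that behave like polynomial curves of bounded degree. Let $R=(n+1)^2$, and let $\kappa>0$ be a small constant, to be fixed in Lemma~\ref{lem:arcs}.

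\begin{definition}
A $C^R$ map $a\colon J\to\R^N$ on a compact interval is \emph{regular} if, after $J$ is mapped affinely onto $I$, all its coordinates solve one equation
\begin{equation}\label{eq:ode}
y^{(R)}=\sum_{j=1}^{R-1}b_j\,y^{(j)}\qquad\text{with continuous coefficients }|b_j|\le\kappa .
\end{equation}
\end{definition}

Regularity passes to subintervals and to affine images. Let $y$ solve \eqref{eq:ode}. By Gronwall's inequality, $\max_{j<R}|y^{(j)}(s)|$ varies by a bounded factor over $I$, and $|y^{(R)}|$ is $O(\kappa)$ times this quantity. For small $\kappa$, Taylor's formula shows that the quantity is comparable to $\|y\|=\max_I|y|$. Applying this on $I$ and on its subintervals gives:
\begin{enumerate}[(R1)]
\item in the $C^R$ norm, $y$ is within $O(\kappa)\|y\|$ of a polynomial of degree less than $R$;
\item on every subinterval of length $\sigma$, the maximum of $|y|$ is $\Omega(\sigma^R)\|y\|$.
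\end{enumerate}

The next lemma uses intervals that are short compared with their distance to a finite singular set. This device is familiar from Yomdin's analytic parametrizations; see \cite{CFY,BN}.

\begin{lemma}\label{lem:regular}
Let $a\colon J_0\to\R^N$ be tame, where $J_0$ is a compact interval and $N<R$. There are a set $E$ of $\pL$ points and a number $\theta=\iL$ such that $a$ is regular on every interval $J\subseteq J_0$ with $0<|J|\le\theta\dist(J,E)$. In particular, $a$ is regular on some interval of length $\iL|J_0|$. If $a$ depends tamely on parameters, then so does $E$.
\end{lemma}

\begin{proof}
Let $w$ be a tame $C^1$ function without zeros on an interval of length $\lambda$. We first show that
\begin{equation}\label{eq:logder}
|w'/w|\ge\beta\text{ on the whole interval}\ \Longrightarrow\ \beta\lambda\le\pL .
\end{equation}
The graph of $w$ satisfies a nontrivial equation $\sum_ip_i(s)w^i=0$ of degree at most $D$, where $2\le D\le\pL$. The nonzero $p_i$ have $O(D^2)$ complex roots in total. So some subinterval of length $\lambda'=\lambda/D^{O(1)}$ is at distance at least $2D\lambda'$ from all of them. On it, each nonzero $|p_i|$ varies by a factor of at most $2$. At every $s$, the two largest terms of the equation agree in absolute value up to a factor $D$. Hence $\log|w(s)|$ is within $\log(4D)$ of one of $D^2$ fixed numbers. Since $\log|w|$ sweeps an interval of length at least $\beta\lambda'$, \eqref{eq:logder} follows.

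Let $\mathcal W$ consist of the Wronskians of all sequences of distinct coordinates of $a'$, together with their derivatives up to order $R$. Let $E$ consist of the endpoints of $J_0$, the points near which $a$ is not $C^{3R}$, and the points near which $w$, $w'$ or $ww''-(w')^2$ does not have constant sign for some $w\in\mathcal W$. This set is finite and is defined by a formula of bounded length. So it is tame, also with parameters, and has $\pL$ points.

On a component of $J_0\setminus E$, each $w\in\mathcal W$ either vanishes identically, or has no zeros and $|w'/w|$ is monotone. In the second case, \eqref{eq:logder} applied on one side of $s$ gives $|w'/w|(s)\le\Delta(s)$, where $\Delta(s)=\pL/\dist(s,E)$. Multiplying these bounds, we get $|W^{(j)}/W|\le\Delta^j$ for every nonvanishing Wronskian $W$ and every $j\le R$.

On this component, choose a maximal sequence $y_1,\dots,y_r$ of coordinates of $a'$ whose initial Wronskians $W_1,\dots,W_r$ do not vanish. Put $W_0=1$ and $\vartheta_i=W_i'/W_i-W_{i-1}'/W_{i-1}$. The classical Frobenius factorization reads
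\[
W(y_1,\dots,y_r,y)/W_r=(\partial-\vartheta_r)\cdots(\partial-\vartheta_1)\,y .
\]
By maximality, this operator annihilates every coordinate of $a'$. Apply $\partial^{R-1-r}$ and expand. Since $\vartheta_i^{(j)}=O(\Delta^{j+1})$, we obtain $a^{(R)}=\sum_{j=1}^{R-1}b_ja^{(j)}$ with $b_j=O(\Delta^{R-j})$. Rescaling $J$ to $I$ multiplies $b_j$ by $(|J|/2)^{R-j}$, which proves the lemma.
\end{proof}

Let $\mu_k(s)=(s,s^2,\dots,s^k)$ and $B_k=[-4,4]^k$. Let $\kappa_0>0$ be a sufficiently small constant, chosen before $\kappa$.

\begin{definition}
A \emph{framed $k$-arc} is a curve $\alpha\circ\gamma_0$, where $\alpha$ is an injective affine map on $\R^k$ and $\gamma_0\colon I\to\R^k$ is tame with $\|\gamma_0-\mu_k\|_{C^{k+1}}\le\kappa_0$. Its \emph{frame} is $\alpha$ and its \emph{box} is $\alpha(B_k)$.
\end{definition}

Framed arcs arise by magnification. Let $\gamma$ be a tame curve in $\R^k$ that is bounded in $C^{k+1}$, with $\det(\gamma'(s),\dots,\gamma^{(k)}(s))$ bounded away from zero at an interior point $s$. Put
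\begin{equation}\label{eq:frame}
\alpha_{s,r}(u)=\gamma(s)+\sum_{j=1}^k u_j\,r^j\gamma^{(j)}(s)/j!.
\end{equation}
By Taylor's formula, $v\mapsto\alpha_{s,r}^{-1}(\gamma(s+rv))$ is within $O(r)$ of $\mu_k$ in $C^{k+1}(I)$. So for small $r$ the curve $v\mapsto\gamma(s+rv)$ is a framed arc. Its box has diameter $O(r)$ and contains a ball of radius $\Omega(r^k)$.

A \emph{regular family} is a tame regular map $(a_0,\dots,a_m)$, where $m\le n$ and each $a_i$ is a curve in $\R^k$, $k\le n$. It \emph{sweeps} the set $\Sigma=\bigcup_s\conv\{a_0(s),\dots,a_m(s)\}$.

\begin{lemma}\label{lem:arcs}
There are constants $\kappa,c>0$ with the following property. Let a regular family on $I$ sweep $\Sigma\subseteq\R^k$, and let $K=\conv\Sigma$ lie between the balls of radii $1/k$ and $1$ about the origin.
\begin{enumerate}[(a)]
\item $\Sigma$ contains a framed $k$-arc whose box lies in $K^+$ and contains a ball of radius $c$.
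\item Suppose that $k\ge2$, $m=1$ and $\|a_0(0)-a_1(0)\|\ge1/(2k)$. Then there are a unit vector $v$ and an interval of length $c$ such that, for every $z$ in that interval, $\Sigma\cap\{v\cdot x=z\}$ contains a framed $(k-1)$-arc whose box lies in $K^+$ and has $(k-1)$-volume at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the tuples of polynomial curves of degree less than $R$ that satisfy the metric hypotheses relaxed by a factor of $2$. They form a compact set. By (R1), our family is within $O(\kappa)$ of this set in $C^R$. It therefore suffices to give, for each such polynomial tuple, one construction that works on a $C^R$-neighborhood of it. Finitely many constructions then cover all cases. This makes $c$ uniform and the arcs tame.

(a) Choose $k+1$ affinely independent points $a_{i_l}(s_l)$ with distinct $s_l$. Using Bernstein polynomials, choose polynomial weights $w_i\ge0$ on $I$ with sum $1$ and with each $w_{i_l}(s_l)$ close to $1$. The polynomial curve $\sum_iw_ia_i$ lies in no hyperplane, so its first $k$ derivatives are independent at some interior point. With the same weights, this persists for nearby tuples. Now magnify as in \eqref{eq:frame}, with a fixed small $r$. The box lies in $K^+$ because $K-K$ contains the ball of radius $2/k$.

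(b) The complex projective closure $X$ of the image of $(s,u)\mapsto(1-u)a_0(s)+ua_1(s)$ is irreducible. It contains a line and lies in no hyperplane, so it is a surface. A general hyperplane $H$ meets $X$ in an irreducible curve that spans $H$ \cite[Proposition~18.10]{Harris}. The map has rank two at some point of $(-1,1)\times(0,1)$. The real hyperplanes that cross the corresponding patch transversally form a nonempty open set, so one of them, $H=\{v\cdot x=z_0\}$, is general. It cuts the patch in an analytic arc, parametrized by $s$ or by $u$. This arc is Zariski dense in $X\cap H$ and hence spans $H$. So its first $k-1$ derivatives are independent at some point. By the implicit function theorem, this persists with uniform $C^k$ bounds for nearby tuples and for $z$ near $z_0$. Magnify as before.
\end{proof}

The eigenvalue condition is used only through the following standard consequence of Morse theory. Compare the discussion of partial convexity in \cite{Gromov}.

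\begin{lemma}\label{lem:disc}
Let $F$ be smooth and bounded on $U=\intr B_k$, with at most one negative Hessian eigenvalue at every point. Then every loop in $\{F<t\}$ is contractible in $\{F<t\}$.
\end{lemma}

\begin{proof}
Add to $F$ a small positive convex function that tends to infinity at $\partial U$, and a small generic affine function that is positive on $U$. The result $\tilde F\ge F$ is a Morse function with compact sublevel sets, and all its critical points have index at most one. We may assume that the loop lies in $\{\tilde F\le t'\}$ for a regular value $t'<t$. Since $U$ is convex, the loop contracts in $\{\tilde F\le t''\}$ for some larger regular value $t''$. Up to homotopy, this set arises from $\{\tilde F\le t'\}$ by attaching cells of dimension at most one \cite[\S3]{Milnor}. Such attachments are injective on fundamental groups.
\end{proof}

The main step shows that if $h$ is small along a curve, then it is almost as small on a polynomial fraction of the surrounding box.

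\begin{lemma}\label{lem:main}
Let $t>0$.
\begin{enumerate}[(a)]
\item Let $g$ be admissible on the box $B$ of a framed $k$-arc, with $h\le t$ on the arc. Then $B$ contains a translate of $\iL B$ on which $h\le(1+\epsilon)t$.
\item Let a regular family sweep $\Sigma$, and let $K=\conv\Sigma$ have dimension $k$. Let $g$ be admissible on $K^+$, with $h\le t$ on $\Sigma$. Then $K^+$ contains a translate of $\iL K$ on which $h\le(1+\epsilon)t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) is trivial for $k=0$. For $k\ge1$ it follows from part (a) in the same dimension: normalize $K$ in its affine hull by John's theorem and apply Lemma~\ref{lem:arcs}(a). Part (a) is clear for $k=1$, where the arc fills a fixed fraction of its box. So let $k\ge2$ and assume both parts in smaller dimensions. A \emph{continuum} is a compact connected set.

\medskip\noindent\textbf{Claim.}
\emph{Let $\gamma$ be a framed $k$-arc whose frame is the identity, let $g$ be admissible on $B_k$, and let $t'>0$. Suppose that, for every $|s|\le1/2$, the set $\{x\in B_k:h(x)\le t'\}$ contains a continuum that lies in a hyperplane and joins $\gamma(s)$ to a point at distance at least $1/4$. Then $B_k$ contains a ball of radius $\iL$ on which $h\le(1+\epsilon)^2t'$.}
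\medskip

To prove the claim, we first replace the continua by segments. Let $\delta>0$ be small; it will be fixed below. Fix $s$, and let $H$ be the hyperplane for $s$. Some subcontinuum joins $\gamma(s)$ to the sphere of radius $\delta$ about $\gamma(s)$ inside the closed ball. Hence the tame set
\[
\{x\in H:\ h(x)\le t',\ \|x-\gamma(s)\|\le\delta\}
\]
has a coordinate projection that contains an interval of length $\delta/\sqrt k$. By (T3) there is a tame section over this interval. By Lemma~\ref{lem:regular}, the section contains a regular arc of diameter at least $\delta\iL$. The convex hull of this arc has dimension less than $k$. Part (b) therefore gives a segment of length $\delta\iL$, within distance $3\delta$ of $\gamma(s)$, on which $h\le(1+\epsilon)t'$.

By (T1) and (T3), we can choose the endpoints $a_0(s),a_1(s)$ of such a segment as tame functions of $s$. By Lemma~\ref{lem:regular}, they form a regular family on an interval $J$ of small length $\sigma=\iL$. The exponent here does not depend on $\delta$, which occurs only as a coefficient.

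The set $\gamma(J)$ has width at least $c_1\sigma^k$ in every direction, for a constant $c_1>0$. Indeed, since $\gamma$ is close to $\mu_k$, for each unit vector $v$ some $|v\cdot\gamma^{(j)}|$ with $1\le j\le k$ is bounded below on $J$; now take a $j$-th finite difference. Fix $\delta=c_1\sigma^k/12$. Then $a_0(J)$ has width at least $c_1\sigma^k/2$ in every direction.

Let $l\ge\iL$ be the length of the segment at the midpoint of $J$. By (R1), $a_0$ and $a_1$ have speed $O(1/\sigma)$. So on a concentric interval $J'\subseteq J$ of length $\iL$ they stay within distance $l$ of their values at the midpoint. Let $\Sigma'$ be the set swept over $J'$, and let $K'=\conv\Sigma'$. Then $K'\subseteq I^k$, so $(K')^+\subseteq B_k$. By (R2), $K'$ has width at least $\iL$ in every direction, and hence volume at least $\iL$. Its width in the direction of the middle segment is at most $3l$. So when $K'$ is normalized by John's theorem, this segment gets length at least $2/(3k)$.

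Thus Lemma~\ref{lem:arcs}(b) applies. Apply part (a) in dimension $k-1$ to each of the arcs that it provides, and integrate over $z$. We find that $h\le(1+\epsilon)^2t'$ on a subset of $(K')^+$ of volume at least $\iL\operatorname{vol}K'$. The claim follows from (T4).

\medskip
We now prove (a). We may assume that the frame of the arc $\gamma$ is the identity, that $t=1$, and that $g\ne0$. For $|s|\le1/2$ and $r$ below a small constant, the box $B_{s,r}=\alpha_{s,r}(B_k)$ lies in $B_k$. Put
\[
M=\max_{B_k}h,\qquad M_r=\max_{|s|\le1/2}\ \max_{B_{s,r}}h .
\]
In the next two estimates, the constant $C$ does not depend on $r$.

\emph{Growth is at most linear.} The box $B_{s,r}$ contains the segment $\gamma(s)+[-4r,4r]\gamma'(s)$. By \eqref{eq:cheb}, we have $h\le M_r/r$ on $\gamma(s)+[-\frac12,\frac12]\gamma'(s)$. These segments lie in $B_k$ and can serve as the continua of the claim. Applying \eqref{eq:cheb} to the resulting ball gives
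\begin{equation}\label{eq:linear}
M\le\Lambda^C M_r/r .
\end{equation}

\emph{Growth is at least quadratic.} The first two coordinates of $\gamma$ trace a convex arc close to a parabola. Fix $|s|\le1/2$. Let $\ell$ be the affine function of $(x_1,x_2)$ that vanishes on the tangent of this arc at $s$ and has coefficient $1$ at $x_2$. Then $\ell\ge0$ on $\gamma$, $\ell\ge1/5$ on the chord $[\gamma(-1),\gamma(1)]$, and $|\ell|=O(r^2)$ on $B_{s,r}$.

Choose a smooth, convex, nondecreasing function $\chi$ that is constant near $0$ and satisfies $\chi(y)=y$ for $y\ge1$. Then $\chi(y)\ge y$ everywhere. The function $F=\chi(h)-5M\ell$ is smooth on $\intr B_k$. Its Hessian is $\chi'\nabla^2h+\chi''\nabla h\nabla h^T$ where $h>0$, and zero where $h=0$. So it has at most one negative eigenvalue. We have $F\le1$ on the loop formed by $\gamma$ and its chord. By Lemma~\ref{lem:disc}, the loop bounds a continuous image of a disc on which $F<1+\epsilon$. On the part of this image inside $B_{s,r}$ we therefore have
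\[
h\le t':=1+\epsilon+O(r^2M).
\]

Let $|s'-s|\le r/2$. On the boundary of the disc, the function $x_1-\gamma_1(s')$ has exactly two zeros, one at $\gamma(s')$ and one on the chord. It has opposite signs on the two boundary arcs between them. So its zero set in the disc contains a continuum joining the two zeros. The chord misses $B_{s,r}$. Hence the image of this continuum contains a continuum that joins $\gamma(s')$ to $\partial B_{s,r}$ inside $B_{s,r}\cap\{x_1=\gamma_1(s')\}$.

The claim now applies in the frame $\alpha_{s,r}$. It shows that
\begin{equation}\label{eq:small}
B_{s,r}\text{ contains a translate of }\iL B_{s,r}\text{ on which }h\le(1+\epsilon)^2\left(1+\epsilon+O(r^2M)\right),
\end{equation}
with an exponent independent of $r$. By \eqref{eq:cheb},
\begin{equation}\label{eq:quadratic}
M_r\le\Lambda^C(1+r^2M).
\end{equation}

Together, \eqref{eq:linear} and \eqref{eq:quadratic} give $M\le\Lambda^{2C}(1/r+rM)$. Taking $r=\iL$ with $r\le\Lambda^{-2C}/2$ yields $M\le\pL$. We can therefore choose another $r=\iL$ for which the term $O(r^2M)$ in \eqref{eq:small} is at most $\epsilon$. The box $B_{0,r}$ contains a ball of radius $\Omega(r^k)$. So \eqref{eq:small} proves (a), after $\epsilon$ is divided by a constant.
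\end{proof}

Sweeping one coordinate at a time now gives the covering theorem.

\begin{theorem}\label{thm:cover}
Let $Q\subseteq[-2^\Lambda,2^\Lambda]^n$ be a tame polytope, let $g$ be admissible on $Q^{(3^n)}$, and let $t>0$. There are $\lambda=\pL$ and $\pL$ polytopes $T\subseteq Q^{(3^n)}$ such that $h\le(1+\epsilon)t$ on each $T$, and the sets $T^{(\lambda)}$ cover $S=\{x\in Q:h(x)\le t\}$ up to volume $2^{-\Lambda}$.
\end{theorem}

\begin{proof}
Put $Q_0=Q$ and $Q_{j+1}=Q_j^+$, so that $Q_n\subseteq Q^{(3^n)}$. For $j=0,\dots,n$ we construct $\pL$ families $T(y)$. In each family, $y$ ranges over a tame subset of $\R^{n-j}$, and $T(y)$ is the convex hull of $n+1$ points, not necessarily distinct, that depend tamely on $y$. We require that
\begin{enumerate}[(1)]
\item $T(y)\subseteq Q_j$, and $h\le(1+\epsilon)^jt$ on $T(y)$;
\item for some $\lambda_j=\pL$, every $x\in S$ outside a set of volume $j2^{-\Lambda}/n$ lies in $T(x_{j+1},\dots,x_n)^{(\lambda_j)}$ for one of the families.
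\end{enumerate}
For $j=0$, take $T(y)=\{y\}$ with $y\in S$. The case $j=n$ is the theorem, after $\epsilon$ is divided by a constant.

To pass from $j$ to $j+1$, take one family and write $y=(s,y')$. Apply Lemma~\ref{lem:regular} to the $n+1$ points as functions of $s\in[-2^\Lambda,2^\Lambda]$, extended by zero where they are undefined. We obtain finite sets $E(y')$, to which we add the boundary points of the domain of $T(\cdot,y')$. We may assume $\theta\le1$. Discard all $x$ such that $x_{j+1}$ is within $\eta$ of $E(x_{j+2},\dots,x_n)$. For a suitable $\eta=2^{-\pL}$, the volume discarded over all families is at most $2^{-\Lambda}/n$.

Every remaining $s$ in the domain lies in an interval
\[
J=e\pm\left[\eta(1+\theta/2)^i,\ \eta(1+\theta/2)^{i+1}\right],\qquad 0\le i\le\pL,
\]
where $e$ is a point of $E(y')$ nearest to $s$. This interval satisfies $|J|\le\theta\dist(J,E(y'))$, so it lies in the domain and the family is regular on it. By (T3), the intervals with these properties form $\pL$ tame families $J(y')$.

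For such an interval, let $K=\conv\bigcup_{s\in J}T(s,y')$. By Lemma~\ref{lem:main}(b), the set $K^+\subseteq Q_{j+1}$ contains a translate $K_1$ of $\delta K$, with $\delta=\iL$, on which $h\le(1+\epsilon)^{j+1}t$. Then $K\subseteq K_1^{(2/\delta)}$. A simplex $T'\subseteq K_1$ of maximum volume in the affine hull of $K_1$ satisfies $K_1\subseteq (T')^{(n)}$. Hence $K^{(\lambda_j)}\subseteq (T')^{(\lambda_{j+1})}$ for some $\lambda_{j+1}=\pL$. This inclusion and condition (1) for $T'$ are first-order conditions of bounded length; for $K$ we use Carath\'eodory's theorem. By (T1) and (T3), we can choose $T'(y')$ tamely so that they hold. These are the new families.
\end{proof}

\section{FPTAS for Forms of Arbitrary Degree}\label{sec:fptas}

Our algorithm restricts $f$ to affine hyperplanes, which destroys homogeneity. We therefore restate the hypotheses. Let $f$ be a polynomial of degree at most $d$.
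\begin{itemize}
\item The pair $(f,P)$ has \emph{type I} if, on $P$, the matrix $\nabla^2(f^{1/d})$ has at most one negative eigenvalue wherever $f>0$, and $\nabla^2((-f)^{1/d})\preceq0$ wherever $f<0$.
\item It has \emph{type II} if, on $P$, we have $\nabla^2(f^{1/d})\preceq0$ wherever $f>0$.
\end{itemize}
Both types are preserved by affine substitutions and by shrinking $P$, with the same $d$.

\begin{lemma}\label{lem:types}
For a form of degree $d\ge2$, cases (i) and (ii) of Theorem~\ref{thm:main} give pairs of types I and II, respectively.
\end{lemma}

\begin{proof}
Let $f(x)\ne0$ and $H=\nabla^2f(x)$. Euler's identities give $Hx=(d-1)\nabla f$ and $x^THx=d(d-1)f$. Hence the Hessian of $|f|^{1/d}$ is a positive multiple of $\operatorname{sign}(f)\tilde H$, where
\[
\tilde H=H-\frac{d-1}{d}\,\frac{\nabla f\nabla f^T}{f}=H-\frac{Hxx^TH}{x^THx}.
\]
The matrix $\tilde H$ annihilates $x$ and agrees with $H$ on the $H$-orthogonal complement of $x$. So it has the inertia of $H$, with one eigenvalue of the sign of $f(x)$ replaced by zero. Both statements follow.
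\end{proof}

\begin{lemma}\label{lem:convex}
Suppose that $\nabla^2(p^{1/d})\preceq0$ at every point of $P$ where the polynomial $p$ is positive. Then for $\tau\ge0$, each component $C$ of $\{x\in\intr P:p(x)>\tau\}$ is convex.
\end{lemma}

\begin{proof}
The pairs $(x,y)$ with $[x,y]\subseteq C$ form a nonempty open subset of the connected set $C\times C$. On each such segment $p^{1/d}$ is concave, so $p\ge\min\{p(x),p(y)\}$ there. This inequality passes to limits, so the subset is also closed in $C\times C$.
\end{proof}

The next lemma converts the absence of good integer points into a cover by flat sets. It uses the slack cells of Cook, Hartmann, Kannan and McDiarmid \cite{CHKM}. For type II we combine them with Markov's inequality, as Hildebrand \cite{Hil26} does for range-relative approximation.

\begin{lemma}\label{lem:flat}
Let $(f,P)$ have type I or II, where $P\subseteq[-2^\Lambda,2^\Lambda]^n$ is full-dimensional. Suppose that $d$, $1/\epsilon$ and the number of facets of $P$ are at most $\Lambda$. Let $\tau\ne0$ and $\rho>0$, and suppose that
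\[
Z=\{x\in P:f(x)\le\tau+\epsilon|\tau|\}+2\rho I^n
\]
contains no integer point. Then $\{x\in P:f(x)<\tau\}$ is covered, up to volume $2^{-\Lambda}$, by $\pL$ convex sets $K$ such that each $K+2\rho I^n$ has lattice width at most $\pL$.
\end{lemma}

\begin{proof}
Call a convex set $T\subseteq P$ \emph{low} if $f\le\tau+\epsilon|\tau|$ on $T$. Then $T+2\rho I^n\subseteq Z$ has lattice width less than $\omega$. So $K$ has the required property whenever $K-K\subseteq\pL(T-T)$ for some low $T$.

Let $P'\subseteq P$ be a polytope with $\pL$ facets, and let $\eta=2^{-\pL}$. Cut $P'$ along the hyperplanes at distances $\eta(1+3^{-n})^i$, $i\ge0$, from its facet hyperplanes, and discard the points within $\eta$ of a facet hyperplane. This leaves $\pL$ full-dimensional polytopes $Q$ with $Q^{(3^n)}\subseteq P'$, which we call the \emph{cells} of $P'$. We choose $\eta$ small enough, and afterwards apply Theorem~\ref{thm:cover} with a large enough power of $\Lambda$, that the total volume lost below is at most $2^{-\Lambda}$.

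\emph{Type I, $\tau<0$.} The set $\{x\in\intr P:f(x)<\tau\}$ has $\pL$ components. By Lemma~\ref{lem:convex} they are convex, and so they are low.

\emph{Type I, $\tau>0$.} In the same way, each component $C$ of $\{x\in\intr P:f(x)<0\}$ is low. Choose a nonzero integer vector $v$ along which $C+2\rho I^n$ has width less than $\omega$, and put
\[
K_C=\{x\in P:\ \textstyle\inf_{y\in C}v\cdot y\le v\cdot x\le\sup_{y\in C}v\cdot y\}.
\]
Then $K_C+2\rho I^n$ also has width less than $\omega$ along $v$. Include all the sets $K_C$ in the cover. The hyperplanes bounding these slabs cut the rest of $P$ into $\pL$ polytopes $P'$. On each of them $f\ge0$, so $f$ is admissible. Apply Theorem~\ref{thm:cover} to each cell of each $P'$, with $t=\tau^{1/d}$ and accuracy $\epsilon/(2d)$. The resulting polytopes $T$ are low, and we include the sets $T^{(\lambda)}$.

\emph{Type II.} Put $\tau^+=\max\{\tau,0\}$. The $\pL$ components of $\{x\in\intr P:f(x)>\tau^+\}$ are open and convex. Separate every two of them by a hyperplane. This cuts $P$ into $\pL$ polytopes $P'$, and the interior of each meets at most one component.

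Let $Q$ be a cell of $P'$ that contains a point $x$ with $f(x)<\tau$. Some closed halfspace with $x$ on its boundary misses the component in question. Let $V$ be its intersection with $x+(Q-Q)\subseteq P'$. Then $f\le\tau^+$ on $V$. Since $Q-Q$ is symmetric, $V$ contains a translate of $(Q-Q)/2$, and hence a translate of $Q/2$.

If $\tau>0$, then $V$ is low. If $\tau<0$, let $z$ minimize $f$ on $V$, so that $f(z)<\tau$ and $|f|\le|f(z)|$ on $V$. For $y\in V$, Markov's inequality bounds the derivative of $u\mapsto f(z+u(y-z))$ on $[0,1]$ by $2d^2|f(z)|$. So $z+\frac{\epsilon}{2d^2}(V-z)$ is low. In both cases we can include $K=Q$.
\end{proof}

We need not compute this cover. A comparable one can be found by the simplex-enlarging step of Lenstra's algorithm \cite{Lenstra}, run for all the unknown sets at once. We set $f_{\min}=+\infty$ if the problem is infeasible.

\begin{lemma}\label{lem:test}
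Let $(f,P)$ have integral data and type I or II, let $t\in\Z$, and let $0<\epsilon<1/2$. In time polynomial in the input size, the size of $t$ and $1/\epsilon$, one can output a true statement among the following two:
\[
f_{\min}>t,\qquad\qquad f_{\min}\le t+6\epsilon|t| .
\]
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $Y=\{x\in P:f(x)\le t\}$. It suffices either to establish the second statement, or to find polynomially many rational hyperplanes of polynomial size that cover $Y\cap\Z^n$. Indeed, we can then parametrize the integer points of each hyperplane by $\Z^{n-1}$, if there are any, and recurse. We output the second statement if some recursive call does, and the first otherwise. In particular, we may assume that $P$ is full-dimensional.

Put $\tau=t+1/2$. Choose a rational $\rho>0$ of polynomial size such that a step in $2\rho I^n$ from a point of $P$ changes $f$ by at most $\epsilon/2$ and each entry of $Ax$ by at most $1/2$. Let $Z$ be as in Lemma~\ref{lem:flat}. An integer point $x\in Z$ lies in $P$ and satisfies $f(x)-t\le1/2+2\epsilon|\tau|$. If the integer $f(x)-t$ is positive, then $2\epsilon|\tau|\ge1/2$, so $t\ne0$ and $f(x)-t\le4\epsilon|\tau|\le6\epsilon|t|$. Thus the second statement holds whenever $Z$ contains an integer point.

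Choose a polynomially bounded $\Lambda$ that meets the size conditions of Lemma~\ref{lem:flat} and satisfies $\operatorname{vol}(P\cap(y+\rho I^n))>2^{-\Lambda}$ for all $y\in P$. This is possible because the intersection contains the copy of $P$ shrunk towards $y$ by the factor $\min\{1,\rho/\operatorname{diam}P\}$. Let $W=\pL$ bound both the number of sets and the widths in that lemma.

For a full-dimensional simplex $T$, let $T^*$ be the set of points whose barycentric coordinates all lie in $[-2,2]$. Start with $X=\emptyset$ and repeat the following round.
\begin{enumerate}
\item Let $\mathcal T$ be the set of full-dimensional simplices with vertices in $X$ and lattice width at most $W$.
\item If $Y\subseteq\bigcup_{T\in\mathcal T}T^*$, stop. Otherwise find a cube of the grid $\rho\Z^n$ that contains an uncovered point $y\in Y$, and add its vertices to $X$.
\end{enumerate}
By Theorem~\ref{thm:known}, a round takes time polynomial in $|X|$ and the sizes of the data. The cube is found by bisection.

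Suppose that $Z$ has no integer point. For each set $K$ of Lemma~\ref{lem:flat}, let $V_K$ be the largest volume of a simplex with vertices in $X\cap(K+2\rho I^n)$, or $0$ if there is none. Consider a round that does not stop. Since $f<\tau$ on $P\cap(y+\rho I^n)$, this set meets some $K$. The new cube then lies in $K+2\rho I^n$. If $V_K=0$, it becomes at least $\rho^n/n!$. Otherwise a simplex $T$ attaining $V_K$ belongs to $\mathcal T$, so $y\notin T^*$. Then some vertex of the cube has a barycentric coordinate of absolute value greater than $2$. Exchanging it for the corresponding vertex of $T$ more than doubles the volume.

No $V_K$ ever decreases, and each is at most $\operatorname{vol}(P+\rho I^n)$. So the process stops within a polynomial number of rounds. If it runs for longer than this bound, then $Z$ has an integer point, and we output the second statement.

If the process stops, then each $T^*$ with $T\in\mathcal T$ has width at most $4nW$ along an integer vector that attains the lattice width of $T$. So $Y\cap\Z^n$ lies on at most $(4nW+1)|\mathcal T|$ known hyperplanes of polynomial size.
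\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:known}(iii) we may assume that the problem is feasible and that $d\ge2$. By Lemma~\ref{lem:types}, the test of Lemma~\ref{lem:test} applies to $f$ on $P$ and on its subpolytopes. Assume $\epsilon\le1$. Let $N$ be a polynomial bound on the number of coordinate bisections needed to isolate an integer point of a box containing $P$. Put $\epsilon'=\epsilon/(4N+4)$, and run the test with accuracy $\epsilon'/6$.

Let $U$ be an integer of polynomial size with $U>2\max_P|f|$. The test must give its first answer at $-U$ and its second at $U$. By bisection we find an integer $t$ such that it gives the first answer at $t-1$ and the second at $t$. Thus
\[
t\le f_{\min}\le t+\epsilon'|t| .
\]

It remains to locate a point. We maintain a subpolytope that is known to contain an integer point of value at most $t_i$, starting with $P$ and $t_0=\lfloor t+\epsilon'|t|\rfloor$. Bisect the integer range of one coordinate, and test the first half at $t_i$. On the first answer, keep the second half and put $t_{i+1}=t_i$. On the second answer, keep the first half and put $t_{i+1}=\lfloor t_i+\epsilon'|t_i|\rfloor$.

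After at most $N$ steps, one feasible point $x$ remains. If $t\ge0$, then
\[
f(x)\le(1+\epsilon')^{N+1}t\le(1+\epsilon)f_{\min}.
\]
If $t<0$, then $f(x)\le(1-\epsilon')^{N+1}t\le t/(1+\epsilon)<0$. So $f_{\min}<0$ and $f(x)\le f_{\min}/(1+\epsilon)$.
\end{proof}

We close by showing where the theorem stops. The underlying reduction is the one used for quartics in \cite{DHKW06}.

\begin{proposition}\label{prop:hard}
Let $d=4$.
\begin{enumerate}[(i)]
\item In case (i) of Theorem~\ref{thm:main}, computing $f_{\min}$ is NP-hard for $n=3$.
\item Unless $\mathrm P=\mathrm{NP}$, there is no FPTAS for forms in three variables whose Hessian has at most two positive and at most two negative eigenvalues on $P$.
\item Unless $\mathrm P=\mathrm{NP}$, there is no FPTAS for inhomogeneous polynomials in two variables whose Hessian has at most one negative eigenvalue on $P$.
\end{enumerate}
\end{proposition}

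\begin{proof}
Given positive integers $a,b,c$, it is NP-complete to decide whether $x^2\equiv a\pmod b$ has a solution with $0<x<c$ \cite{MA}. Let
\[
r=x^2-az^2-byz,\qquad P=\{(x,y,z):1\le x\le c-1,\ -a\le y\le c^2,\ z=1\}.
\]
A solution exists exactly when the minimum of $r^2$ on $P\cap\Z^3$ is zero. An FPTAS would decide this.

(i) Let $f=r^2+Mz^4$. On $P$, the $(y,z)$-block of $\nabla^2f$ is
\[
\begin{pmatrix}2b^2&\beta_1\\ \beta_1&\beta_2+12M\end{pmatrix},
\]
where $\beta_1,\beta_2$ do not depend on $M$ and are bounded by numbers of polynomial size. For a suitable integer $M$ of polynomial size, the block is positive definite throughout $P$. Then $\nabla^2f$ has at most one negative eigenvalue. We have $f_{\min}=M$ exactly when a solution exists.

(ii) Let $f=r^2$, so that $\nabla^2f=2\nabla r\nabla r^T+2r\nabla^2r$. Since $f_{yy}=2b^2>0$ on $P$, there are at most two negative eigenvalues. Where $r=0$, the Hessian has rank at most one. Now let $r(p)\neq0$. The form $r$ has two positive eigenvalues and one negative eigenvalue. So the $r$-orthogonal complement of $p$, which is $\nabla r(p)^\perp$, contains a vector $v$ with $r(v)r(p)<0$. Then $v^T\nabla^2f(p)v=4r(p)r(v)<0$, and there are at most two positive eigenvalues.

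(iii) Take $f(x,y)=r(x,y,1)^2$ and use $f_{yy}>0$ again.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ADH} C.~Ari, A.~Del Pia, and R.~Hildebrand. Cubic integer programming: unboundedness and the size of optimal solutions. arXiv:2612.15838, 2026.

\bibitem{AH} C.~Ari and R.~Hildebrand. Bounded integer quadratic programming via symmetric displacement covers. arXiv:2609.17889, 2026.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem{BN} G.~Binyamini and D.~Novikov. Complex cellular structures. \emph{Ann. of Math.}, 190:145--248, 2019.

\bibitem{CFY} R.~Cluckers, O.~Friedland, and Y.~Yomdin. Doubling coverings via resolution of singularities and preparation. arXiv:1903.04281, 2019.

\bibitem{CHKM} W.~Cook, M.~Hartmann, R.~Kannan, and C.~McDiarmid. On integer points in polyhedra. \emph{Combinatorica}, 12:27--37, 1992.

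\bibitem{DHKW06} J.~A. De Loera, R.~Hemmecke, M.~K\"oppe, and R.~Weismantel. Integer polynomial optimization in fixed dimension. \emph{Math. Oper. Res.}, 31:147--153, 2006.

\bibitem{DHKW08} J.~A. De Loera, R.~Hemmecke, M.~K\"oppe, and R.~Weismantel. FPTAS for optimizing polynomials over the mixed-integer points of polytopes in fixed dimension. \emph{Math. Program.}, 115:273--290, 2008.

\bibitem{DP26} A.~Del Pia. Two-stage mixed-integer quadratic programming in polynomial time. arXiv:2611.14837, 2026.

\bibitem{DHWZ} A.~Del Pia, R.~Hildebrand, R.~Weismantel, and K.~Zemmer. Minimizing cubic and homogeneous polynomials over integers in the plane. \emph{Math. Oper. Res.}, 41:511--530, 2016.

\bibitem{Gromov} M.~Gromov. Sign and geometric meaning of curvature. \emph{Rend. Sem. Mat. Fis. Milano}, 61:9--123, 1991.

\bibitem{Harris} J.~Harris. \emph{Algebraic Geometry: A First Course}. Springer, 1992.

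\bibitem{Hil26} R.~Hildebrand. A short proof of a range-relative FPTAS for polynomial integer optimization over bounded polyhedra. arXiv:2610.29573, 2026.

\bibitem{HWZ} R.~Hildebrand, R.~Weismantel, and K.~Zemmer. An FPTAS for minimizing indefinite quadratic forms over integers in polyhedra. In \emph{Proc. SODA}, 2016. arXiv:1507.00969.

\bibitem{KP} L.~Khachiyan and L.~Porkolab. Integer optimization on convex semialgebraic sets. \emph{Discrete Comput. Geom.}, 23:207--224, 2000.

\bibitem{Lenstra} H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.}, 8:538--548, 1983.

\bibitem{MA} K.~L. Manders and L.~Adleman. NP-complete decision problems for binary quadratics. \emph{J. Comput. System Sci.}, 16:168--184, 1978.

\bibitem{Milnor} J.~Milnor. \emph{Morse Theory}. Princeton University Press, 1963.

\bibitem{Renegar} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, I--III. \emph{J. Symbolic Comput.}, 13:255--352, 1992.

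\end{thebibliography}
\end{document}
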